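# A short proof of the linear characterisation of credal networks under epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bock and de Cooman showed that the irrelevant natural extension of a credal network with finitely many finite-valued variables is described by one normalisation constraint and a family of homogeneous linear inequalities, even when lower or upper probabilities are zero. We give a short proof of this theorem, including the existence of the extension, directly from the definition of strong coherence. Probability zero is handled by a single observation about Bayesian networks: if we change as few local tables as possible in order to make an event possible, then every conditioning event inside it that belongs to a changed node has probability zero. We also give a short derivation of the extreme points of the independent natural extension of two binary variables.

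**Keywords.** Credal networks, epistemic irrelevance, strong coherence, probability zero, linear constraints, independent natural extension.

## 1 Introduction

A credal network under epistemic irrelevance attaches sets of conditional mass functions to the nodes of a directed acyclic graph. It states that, given its parents, learning about the other non-descendants of a variable leaves our beliefs about that variable unchanged. Cozman [2, Section 8.3] described the most conservative joint model for such a network by linear inequalities, assuming positive lower probabilities. De Bock and de Cooman [6] removed this assumption. They defined the joint model through Walley's strong coherence, and showed that the same inequalities describe it and that non-negativity need not be imposed separately [6, Theorem 9].

Their route has several stages. Walley's Reduction Theorem [11, Theorem 7.1.5] splits strong coherence into two requirements. The first, coherence of the conditional models among themselves, is imported from the theory of sets of desirable gambles [7, Proposition 16]. The second, weak coherence, is converted into the Generalised Bayes's Rule by Ref. [8, Theorem 1]. The strong extension then supplies one coherent joint, a lower envelope theorem supplies the smallest one, and the result is translated into linear constraints. The underlying coherence argument for desirable gambles, as given in Ref. [5, Appendix A], uses a separating hyperplane lemma to build strictly positive Bayesian networks, together with maximal sets of desirable gambles. The later survey [4] restates the linear programming result and refers for proofs to the dissertation [3], which we have not consulted; according to the survey, those proofs rely extensively on lower previsions and desirable gambles.

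We replace these stages by one direct verification. The only external result needed for the main theorem is the correspondence between credal sets and coherent lower previsions, which is already needed to state it. The new step is Lemma 2, whose proof takes a few lines and involves no limits or separation arguments.

The theorems themselves are due to Ref. [6], and several ingredients of our argument have precedents. Testing a sum of gambles against a Bayesian network is the central idea of the coherence proof in Ref. [5]. Looking for a mass function on the union of the conditioning events involved is standard in the theory of coherent conditional probability [1]. Replacing a local table is an intervention in the sense of Pearl [10], and using as few replacements as possible resembles keeping the lowest-order trembles in a sequential equilibrium [9].

Sections 2 and 3 fix the notation. Section 4 defines the irrelevant natural extension and contains the key lemma, and Section 5 proves the main theorem. In Section 6, we rederive the extreme points for two unconnected binary variables [6, Theorem 12].

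## 2 Graphs, variables and gambles

Fix a directed acyclic graph with a finite set of nodes $G$. For $s\in G$, we write $P(s)$ for its parents, $D(s)$ for its descendants, and $N(s):=G\setminus(P(s)\cup\{s\}\cup D(s))$ for the remaining nodes.

Each node $s$ carries a variable $X_s$ with values in a non-empty finite set $\mathscr X_s$. For $S\subseteq G$, the tuple $X_S$ takes values $x_S$ in $\mathscr X_S:=\times_{s\in S}\mathscr X_s$, which is a singleton if $S=\emptyset$. A *gamble* is a real-valued function on one of these sets, and we regard it as a function on $\mathscr X_G$ whenever this is convenient. The indicator of an event $A$ is denoted by $\mathbb I_A$.

For real-valued functions $p$ and $f$ on the same finite set, and a subset $A$ of that set, we let
$$\langle p,f\rangle:=\sum_z p(z)f(z)\quad\text{and}\quad p(A):=\sum_{z\in A}p(z).$$
We use this notation even if $p$ has negative values.

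## 3 Modelling beliefs

A *credal set* $K$ is a non-empty, closed and convex set of probability mass functions on a finite set. A *coherent lower prevision* $\underline P$ is a real functional on the gambles that is superadditive, non-negatively homogeneous and satisfies $\underline P(f)\ge\min f$. The relations
$$\underline P(f)=\min_{p\in K}\langle p,f\rangle,\qquad K=\{p\text{ a mass function}:\langle p,f\rangle\ge\underline P(f)\text{ for all }f\}$$
define a one-to-one correspondence between these two types of model [11, Section 3.3.3]. Larger credal sets correspond to pointwise smaller lower previsions.

## 4 Irrelevant natural extension

### 4.1 Local models and contexts

A credal network specifies a credal set $K(X_s|x_{P(s)})$ on $\mathscr X_s$ for every $s\in G$ and $x_{P(s)}\in\mathscr X_{P(s)}$.

We call $c=(s,x_{P(s)\cup I})$ a *context at $s$* if $I\subseteq N(s)$ and $x_{P(s)\cup I}\in\mathscr X_{P(s)\cup I}$, and a *full* context if $I=N(s)$. Its conditioning event is
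$$B_c:=\{z_G\in\mathscr X_G:z_{P(s)\cup I}=x_{P(s)\cup I}\}.$$
Epistemic irrelevance says that the model for $X_s$ given $B_c$ is $K_c:=K(X_s|x_{P(s)})$. We denote the corresponding lower prevision by $\underline P_c$, and for a gamble $g$ on $\mathscr X_s$ we let
$$\Delta_c(g):=\mathbb I_{B_c}[g-\underline P_c(g)].$$

For any real-valued function $p$ on $\mathscr X_G$, we define a function $p_c$ on $\mathscr X_s$ by
$$p_c(z_s):=p(B_c\cap\{X_s=z_s\}).$$
Its values sum to $p(B_c)$, and
$$\langle p,\Delta_c(g)\rangle=\langle p_c,g\rangle-p(B_c)\underline P_c(g).\tag{1}$$

### 4.2 Strong coherence

Let $\underline P_G$ be a coherent lower prevision on the gambles on $\mathscr X_G$. To treat it in the same way as the conditional models, we add an index $*$ to the contexts, with
$$B_*:=\mathscr X_G\quad\text{and}\quad\Delta_*(g):=g-\underline P_G(g)\ \text{ for gambles } g \text{ on }\mathscr X_G.$$

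We call $\underline P_G$ an *irrelevant product* if it is strongly coherent with the conditional models. This means the following. Take any $m\ge0$, any distinct indices $c_1,\dots,c_m$ with non-zero gambles $g_1,\dots,g_m$, and any index $c_0$ with a gamble $g_0$, each gamble being defined on the space that goes with its index. Then
$$H:=\sum_{k=1}^m\Delta_{c_k}(g_k)-\Delta_{c_0}(g_0)\quad\text{is non-negative somewhere on}\quad A:=\bigcup_{k=0}^mB_{c_k}.\tag{2}$$
This is Walley's definition [11, Section 7.1.4(b)] for the family of models in Ref. [6, Section 5.5]. We have only split each of his gambles over the conditioning events on which it is not identically zero.

The pointwise smallest irrelevant product is the *irrelevant natural extension* $\underline P^{\mathrm{irr}}_G$, and its credal set is denoted by $K^{\mathrm{irr}}(X_G)$. Its existence is part of what we shall prove.

### 4.3 Bayesian networks

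A *table* $r_s$ for node $s$ consists of a mass function $r_s(\cdot|x_{P(s)})$ on $\mathscr X_s$ for each $x_{P(s)}$. A family of tables $r=(r_s)_{s\in G}$ is a *Bayesian network*, with joint mass function
$$p^r(x_G):=\prod_{s\in G}r_s(x_s|x_{P(s)}).$$
For a context $c=(s,x_{P(s)\cup I})$, we let $r_c:=r_s(\cdot|x_{P(s)})$. We call $r$ a *selection* if $r_c\in K_c$ for all contexts $c$. The following facts are classical.

**Lemma 1.** *For every Bayesian network $r$ and every context $c$ at $s$, we have $p^r_c=p^r(B_c)\,r_c$, and $p^r(B_c)$ does not depend on the table $r_s$.*

*Proof.* Sum $p^r$ over the variables in $D(s)$, children before parents. Each of their factors sums to one, which leaves
$$r_s(x_s|x_{P(s)})\prod_{t\in P(s)\cup N(s)}r_t(x_t|x_{P(t)}).$$
The product over $t$ involves neither $r_s$ nor $x_s$, because none of these nodes $t$ is a child of $s$. Summing over $x_{N(s)\setminus I}$ gives both claims. ∎

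### 4.4 Dealing with probability zero

The gamble $H$ in Eq. (2) vanishes outside $A$. So Eq. (2) holds as soon as some mass function $p$ satisfies
$$p(A)>0\quad\text{and}\quad\langle p,H\rangle\ge0.\tag{3}$$
The natural candidate is the joint mass function of a selection, but all selections may give $A$ probability zero. The next lemma removes this obstacle.

**Lemma 2.** *Let $q$ be a Bayesian network and let $A\subseteq\mathscr X_G$ be non-empty. Then there is a mass function $p$ on $\mathscr X_G$ such that $p(A)>0$ and*
$$p_c=p(B_c)\,q_c\quad\text{for every context $c$ with }B_c\subseteq A.$$

*Proof.* Some Bayesian networks give $A$ positive probability, for instance the one with uniform tables. Among them, choose a network $r$ whose tables differ from those of $q$ at as few nodes as possible, and let $p:=p^r$.

Consider a context $c$ at $s$ with $B_c\subseteq A$. If $r_s=q_s$, the equality follows from Lemma 1. If $r_s\ne q_s$, replace $r_s$ by $q_s$. By minimality, the resulting network gives probability zero to $A$, and hence to $B_c$. By Lemma 1, the replacement did not change the probability of $B_c$. So $p(B_c)=0$, and both sides of the equality vanish. ∎

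## 5 Linear constraints for the joint model

As in Ref. [6, Section 6], we describe each local credal set by a possibly infinite set $\Gamma(s,x_{P(s)})$ of gambles on $\mathscr X_s$. Writing $\Gamma_c:=\Gamma(s,x_{P(s)})$ for $c=(s,x_{P(s)\cup I})$, the assumption is that
$$K_c=\{u\in\mathbb R^{\mathscr X_s}:u(\mathscr X_s)=1\text{ and }\langle u,\gamma\rangle\ge0\text{ for all }\gamma\in\Gamma_c\}.\tag{4}$$
Every credal set has such a description: take all gambles of the form $g-\underline P_c(g)$. We allow any description that satisfies Eq. (4).

Let $M$ be the set of all real-valued functions $p$ on $\mathscr X_G$ such that
$$p(\mathscr X_G)=1\quad\text{and}\quad\langle p_c,\gamma\rangle\ge0\ \text{ for all full contexts $c$ and all }\gamma\in\Gamma_c.\tag{5}$$
Written out, these inequalities are
$$\sum_{z_s\in\mathscr X_s}\ \sum_{z_{D(s)}\in\mathscr X_{D(s)}}p(x_{P(s)\cup N(s)},z_s,z_{D(s)})\,\gamma(z_s)\ge0.$$

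**Lemma 3.** *Every $p\in M$ is a mass function and satisfies $p_c\in p(B_c)K_c$ for all contexts $c$. Conversely, a mass function that satisfies this condition for all full contexts belongs to $M$.*

*Proof.* The converse is immediate from Eq. (4). So let $p\in M$, and let $c$ be any context. Since $p_c$ is the sum of the $p_{c'}$ over the full contexts $c'$ that extend $c$, we have $\langle p_c,\gamma\rangle\ge0$ for all $\gamma\in\Gamma_c$. We claim that
$$p(B_c)\ge0\ \Longrightarrow\ p_c\in p(B_c)K_c.\tag{6}$$
If $p(B_c)>0$, divide by $p(B_c)$ and use Eq. (4). If $p(B_c)=0$, take any $u\in K_c$. By Eq. (4), $u+\lambda p_c\in K_c$ for all $\lambda\ge0$. Since $K_c$ is bounded, $p_c=0$.

Now number the nodes $1,\dots,n$, parents before children. Then every $(k,x_{\{1,\dots,k-1\}})$ is a context. So by Eq. (6), if the marginal of $p$ on the first $k-1$ variables is non-negative, then so is its marginal on the first $k$. Starting from $p(\mathscr X_G)=1$, we find that $p\ge0$. Hence Eq. (6) applies to every context. ∎

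By Lemmas 1 and 3, $M$ contains $p^q$ for every selection $q$. So $M$ is a non-empty set of mass functions. It is closed and convex by Eq. (5), and is therefore a credal set. We can now prove Theorem 9 of Ref. [6].

**Theorem 4.** *Consider a credal network with finitely many finite-valued variables, whose local credal sets are described by Eq. (4). Then its irrelevant natural extension exists, and $K^{\mathrm{irr}}(X_G)=M$.*

*Proof.* It suffices to establish the following two claims.

*(i) The credal set of any irrelevant product $\underline P_G$ is contained in $M$.*

Let $c$ be a full context and let $g$ be a non-zero gamble. In Eq. (2), take $m=1$, $(c_1,g_1)=(c,g)$ and $(c_0,g_0)=(*,\Delta_c(g))$. Then $H$ is the constant $\underline P_G(\Delta_c(g))$, so
$$\underline P_G(\Delta_c(g))\ge0.\tag{7}$$
This trivially holds for $g=0$ as well. For any $p$ in the credal set of $\underline P_G$ and any $\gamma\in\Gamma_c$, Eqs. (7), (1) and (4) now give
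$$\langle p_c,\gamma\rangle\ge p(B_c)\underline P_c(\gamma)\ge0.$$
Hence $p\in M$.

*(ii) The lower prevision $\underline P_G(f):=\min_{p\in M}\langle p,f\rangle$ is an irrelevant product.*

Consider $H$ and $A$ as in Eq. (2). We construct a mass function $p$ that satisfies Eq. (3). Note that any $p\in M$ gives non-negative expectation to every $\Delta_c(g)$. For $c=*$ this holds by the definition of $\underline P_G$, and for contexts it follows from Lemma 3 and Eq. (1).

If $c_0=*$, then $A=\mathscr X_G$. Choose $p\in M$ with $\langle p,g_0\rangle=\underline P_G(g_0)$. Then $\Delta_{c_0}(g_0)$ has expectation zero, so Eq. (3) holds.

If $c_0$ is a context, choose a selection $q$ with $\langle q_{c_0},g_0\rangle=\underline P_{c_0}(g_0)$, and apply Lemma 2 to $q$ and $A$. This gives a mass function $p$ with $p(A)>0$. For every $c_k$ that is a context, Eq. (1) yields
$$\langle p,\Delta_{c_k}(g_k)\rangle=p(B_{c_k})\big[\langle q_{c_k},g_k\rangle-\underline P_{c_k}(g_k)\big].$$
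This is non-negative, and it is zero for $k=0$. If some $c_k$ equals $*$, then $A=\mathscr X_G$. In that case $p_c=p(B_c)q_c$ for all contexts, so $p\in M$ by Lemma 3, and the term $\Delta_*(g_k)$ has non-negative expectation too. Hence Eq. (3) holds. ∎

Theorem 4 and Lemma 3 also contain Theorem 6 and Proposition 8 of Ref. [6]. Its characterisations by the Generalised Bayes's Rule [6, Corollary 4 and Theorem 5] follow as well.

**Corollary 5.** *$\underline P^{\mathrm{irr}}_G$ is the pointwise smallest coherent lower prevision $\underline P_G$ such that $\underline P_G(\Delta_c(g))=0$ for all full contexts $c$ and all gambles $g$. The same is true with all contexts in place of the full ones.*

*Proof.* For any context $c$, every element of $M$ gives $\Delta_c(g)$ non-negative expectation. The value zero is attained by $p^q$, for a selection $q$ with $\langle q_c,g\rangle=\underline P_c(g)$. So $\underline P_G^{\mathrm{irr}}$ satisfies all the equalities. Any $\underline P_G$ that satisfies them for the full contexts satisfies Eq. (7). As in part (i) above, its credal set is then contained in $M$. ∎

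## 6 Independent natural extension of two binary variables

For a graph without edges, the irrelevant natural extension is the (many-to-one) independent natural extension of Ref. [8]. We consider two nodes with $\mathscr X_i=\{h_i,t_i\}$, $i\in\{1,2\}$. For $x_i\in\mathscr X_i$, let $x_i'$ be the other state, and let $\underline p(x_i)$ and $\overline p(x_i)=1-\underline p(x_i')$ be the lower and upper probability of $x_i$ in $K(X_i)$.

We write joint mass functions as $2\times2$ matrices, with rows indexed by $x_1$ and columns by $x_2$. By Theorem 4 and Lemma 3, the independent natural extension $M$ consists of the matrices with total mass one whose columns are non-negative multiples of elements of $K(X_1)$ and whose rows are non-negative multiples of elements of $K(X_2)$. Each row and each column contributes two linear inequalities, one for either end of its probability interval.

For $x=(x_1,x_2)$, let $\pi_x$ be the product of the two local mass functions that give $x_1$ and $x_2$ their lower probabilities. If neither local credal set is a singleton, all upper probabilities are positive, and we define
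$$\kappa_i:=\frac{\underline p(h_i)\,\underline p(t_i)}{\overline p(h_i)\,\overline p(t_i)}\in[0,1)\quad\text{and}\quad\kappa:=\max\{\kappa_1,\kappa_2\}.$$
In that case, for each $x$ with $\underline p(x_1)\underline p(x_2)>0$, let $\pi_x^*$ be obtained from $\pi_x$ by multiplying its entry at $x':=(x_1',x_2')$ by $\kappa$ and renormalising.

**Theorem 6.** *If $K(X_1)$ or $K(X_2)$ is a singleton, the extreme points of $M$ are the $\pi_x$. Otherwise, they are the four $\pi_x$ together with the $\pi_x^*$ for which $\underline p(x_1)\underline p(x_2)>0$. In the latter case these points are all distinct, except that $\pi_x^*=\pi_{x'}^*$ when both are defined and $\kappa_1=\kappa_2$.*

*Proof.* We sort the elements of $M$ by their rank.

*Rank one.* The marginals of any element of $M$ lie in the local credal sets, by convexity. So the elements of rank one are the products $u\otimes v$ with $u\in K(X_1)$ and $v\in K(X_2)$. Such a product can only be extreme if $u$ and $v$ are.

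Conversely, let $u$ and $v$ be extreme, and let $p\in M$ occur with positive weight in a convex decomposition of $u\otimes v$. Then $p$ has marginals $u$ and $v$. Since $u$ is a mixture, with positive weights, of the normalised non-zero columns of $p$, these all equal $u$. Hence $p=u\otimes v$.

So the extreme points of rank one are the $\pi_x$. If a local credal set is a singleton, every element of $M$ has rank one and we are done. From now on, assume that neither is a singleton.

*Rank two.* A matrix of rank two has no zero row or column, so each row and each column makes at most one of its two inequalities tight. An extreme point needs at least three tight inequalities, because the matrices of total mass one form an affine space of dimension three. So both columns, or both rows, are multiples of extreme points of the corresponding local credal set. These two extreme points differ because the rank is two. Up to exchanging the variables, and exchanging $h_2$ with $t_2$, the matrix is therefore
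$$w_\lambda:=\begin{pmatrix}\lambda\,\underline p(h_1)&(1-\lambda)\,\overline p(h_1)\\ \lambda\,\overline p(t_1)&(1-\lambda)\,\underline p(t_1)\end{pmatrix}$$
for some $0<\lambda<1$.

The matrices $w_\lambda$ with $0\le\lambda\le1$ that lie in $M$ form a face of $M$, obtained by making two column inequalities tight. So $w_\lambda$ is extreme exactly if $\lambda$ is an endpoint of the interval of feasible values.

Let $0<\lambda<1$. After normalisation, the top row gives $h_2$ probability at most $\lambda$ and the bottom row gives it at least $\lambda$. Feasibility therefore reduces to the lower bound for the top row and the upper bound for the bottom row:
$$\lambda\,\underline p(h_1)\overline p(t_2)\ge(1-\lambda)\,\overline p(h_1)\underline p(h_2),\tag{8}$$
$$(1-\lambda)\,\underline p(t_1)\overline p(h_2)\ge\lambda\,\overline p(t_1)\underline p(t_2).\tag{9}$$
If both sides of one of these inequalities are zero, they are zero for every $\lambda$. So $\lambda$ is an endpoint exactly if both inequalities hold and one of them is an equality between non-zero numbers.

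Such an equality in Eq. (8) is possible if and only if $\underline p(h_1)\underline p(h_2)>0$, and it then fixes
$$\lambda:(1-\lambda)=\overline p(h_1)\underline p(h_2):\underline p(h_1)\overline p(t_2).$$
For this $\lambda$, Eq. (9) becomes $\kappa_1\ge\kappa_2$, and
$$w_\lambda\propto\begin{pmatrix}\underline p(h_1)\underline p(h_2)&\underline p(h_1)\overline p(t_2)\\ \overline p(t_1)\underline p(h_2)&\kappa_1\,\overline p(t_1)\overline p(t_2)\end{pmatrix}.$$
So this endpoint exists exactly if $\underline p(h_1)\underline p(h_2)>0$ and $\kappa_1\ge\kappa_2$, and it is then $\pi^*_{(h_1,h_2)}$. In the same way, Eq. (9) yields $\pi^*_{(t_1,t_2)}$. Exchanging $h_2$ with $t_2$ yields the other two $\pi_x^*$. Exchanging the variables yields the same list under the condition $\kappa_2\ge\kappa_1$.

*Coincidences.* The four $\pi_x$ are distinct and have determinant zero. Since $\kappa<1$, the determinant of $\pi_x^*$ is negative for $x=(h_1,h_2)$ and $x=(t_1,t_2)$, and positive for the other two. So only $\pi_x^*$ and $\pi_{x'}^*$ can coincide. By symmetry, we may assume that $\kappa_1\ge\kappa_2$ and $x=(h_1,h_2)$. The two points then coincide exactly if Eqs. (8) and (9) are equalities for the same $\lambda$, that is, if $\kappa_1=\kappa_2$. ∎

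In the notation of Ref. [6, Table 1], the $\pi_x$ are $p_{S1},\dots,p_{S4}$. The $\pi^*_x$, where defined, are $p_{A1},\dots,p_{A4}$ if $\kappa_1\ge\kappa_2$, and $p_{B1},\dots,p_{B4}$ if $\kappa_2\ge\kappa_1$. Theorem 6 decides which of these twelve candidates are extreme for all values of the parameters, including the degenerate ones.

## 7 Summary and Conclusions

We have proved the linear characterisation of the irrelevant natural extension for arbitrary finite credal networks, with no positivity assumption and no requirement that the local credal sets be finitely generated. One instance of strong coherence shows that the linear constraints are necessary. An induction along the graph shows that they force non-negativity. A Bayesian network with a minimal number of changed tables shows that their solution set defines a strongly coherent joint model.

For two unconnected binary variables, the extreme points that are not products arise as endpoints of four segments, related by symmetry. Each is a product of local extreme points in which one entry has been scaled by $\kappa$, followed by renormalisation.
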